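# The Right Amount of Bias in Non-Rigid Structure from Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-rigid structure from motion is commonly solved by adding a rank penalty to a linear data term. The measurement operator annihilates some matrices of rank one, so recovery theory based on restricted isometries does not apply. Olsson, Carlsson and Gerosa found experimentally that an unbiased non-convex penalty plus a small nuclear norm term is more reliable here than either part alone.

In this paper we prove that the combination succeeds where both parts fail, and we determine how large the added term should be. For small camera motion the nuclear norm flattens every reconstruction, even without noise, while the unbiased penalty has spurious local minimizers. Between them lies an explicit window of weights, proportional to the camera motion, in which the true scene is the only stationary point. Its upper end is asymptotically sharp for each scene and its lower end is sharp in the worst case. The theorem is deterministic, has dimension-free constants and is stable under noise. For random scenes and circular motion we also find the exact angle at which nuclear norm minimization starts to work.

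## 1. Introduction and Background

Suppose that $m$ points on a deforming object are tracked through $F$ frames. In frame $i$ the shape $S_i\in\mathbb R^{3\times m}$ is seen by a known orthographic camera $R_i\in\mathbb R^{2\times3}$, giving the image $R_iS_i$. Let $X\in\mathbb R^{F\times 3m}$ be the matrix whose $i$th row lists the $x$-, $y$- and $z$-coordinates of $S_i$, and write the projections as $\mathcal AX=M$. Under the linear shape basis model [1] the true scene $X_0$ has low rank $k$. Dai, Li and He [3] therefore proposed to solve
$$\min_X\|X\|_*\quad\text{subject to}\quad \mathcal AX=M. \tag{1}$$

Non-convex penalties often give better reconstructions [6, 7, 11], but they can have poor local minimizers. As a compromise, Olsson, Carlsson and Gerosa [12] introduced the objective
$$\Phi(X)=r_{\mu,\lambda}(X)+\gamma\|\mathcal AX-M\|_F^2, \tag{2}$$
where
$$r_{\mu,\lambda}(X)=\sum_j\Big(\mu-\max(\sqrt\mu-\sigma_j(X),0)^2\Big)+\lambda\|X\|_* .$$
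The sum is the minimax concave penalty [20], which does not shrink singular values above $\sqrt\mu$. The last term deliberately restores some bias. In [12] the weight is $\gamma=1$. We keep it as a parameter and let $\gamma=\infty$ stand for the constraint $\mathcal AX=M$.

The theory in [12] separates stationary points under the restricted isometry property (RIP). It does not exclude stationary points of high rank, and [13] leaves open whether a small bias removes them. Moreover, RIP fails for this operator already at rank one [11]. This also rules out the guarantees of [13, 16] and those based on restricted strong convexity [9]. Results without RIP concern other measurements, such as randomly sampled entries [2, 4] or rank-one measurements [10]. Within structure from motion there are algebraic solutions when $3k\le m$, e.g. [19], and the role of camera motion has been analyzed when the column space of $X_0$ is given [14, 17]. We are not aware of a recovery guarantee for (1) or (2).

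We will see that the decisive quantity is the ratio between the slopes of the penalty at infinity and at zero,
$$\ell=\lambda/\tau,\qquad \tau=\lambda+2\sqrt\mu .$$
As an illustration, let the viewing direction travel around a cone of half-angle $\arctan t$. Take exact data from a random isotropic scene, whose rank may be a small constant times $\min(F,m)$. For small $t$ and suitable $\mu$ we obtain the following picture, with arbitrarily small relative margins at the endpoints.

| Bias | Outcome |
|---|---|
| $\ell=0$ (unbiased penalty) | spurious local minimizers |
| $\sqrt2\,t<\ell<\sqrt6\,t$ | $X_0$ is the only stationary point |
| $\sqrt6\,t<\ell\le1$ (includes the nuclear norm) | every stationary point is too flat |

Our contributions are the following.

- We bound the depth of every stationary point of (2), for arbitrary data (Theorem 1).
- We find a window of values of $\ell$ in which $X_0$ is the only stationary point of any rank, and we bound the error under noise (Theorem 2). No randomness, side constraint or initialization is needed.
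- We show that neither end of the window can be improved (Theorem 2(b) and Proposition 3). After rescaling the depth axis, the result covers almost every scene of rank up to $3m/2$, given enough frames and sufficiently small motion.
- We give a sharp recovery threshold for (1) under circular motion (Theorem 4).

Theorem 2 needs small parallax and a large weight $\gamma$. It does not cover $\gamma=1$, and we do not treat unknown cameras.

## 2. Camera Motion and Shrinking Bias

We write $\|\cdot\|$ for the operator norm. We split $X=[Y,Z]$, where $Y\in\mathbb R^{F\times2m}$ holds the lateral coordinates and $Z\in\mathbb R^{F\times m}$ the depths. The corresponding blocks of another matrix $G$ are $G_y$ and $G_z$.

Let $n_i=(\omega_i,1)$, $\omega_i\in\mathbb R^2$, span the kernel of $R_i$, and put $t=\max_i\|\omega_i\|>0$. With $D_j=\operatorname{diag}(\omega_{1j},\dots,\omega_{Fj})$, the null space of $\mathcal A$ is
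$$\mathcal N=\{[\Omega(E),E]:E\in\mathbb R^{F\times m}\},\qquad \Omega(E)=[D_1E,D_2E].$$
We measure the camera motion by
$$\rho=\max_{\|a\|=1}\|[D_1a,D_2a]\|_*,\qquad t\le\rho\le\sqrt2\,t .$$
Then
$$\|\Omega(E)\|_*\le\rho\|E\|_*,\qquad\|\Omega^*(W)\|\le\rho\|W\|,\qquad\|\Omega(E)\|\le\rho\|E\|. \tag{3}$$
The first bound holds for rank one matrices by definition, and hence for all $E$. The second is its dual. The third follows from $\|D_1a\|^2+\|D_2a\|^2\le t^2\|a\|^2$.

The regularizer equals $\tau\|X\|_*-h(X)$, where $h$ applies a Huber function to the singular values and is convex and continuously differentiable. By [8], the elements of $\partial r_{\mu,\lambda}(X)=\tau\,\partial\|X\|_*-\nabla h(X)$ are
$$G=\sum_{\sigma_j>0}\max(\lambda,\tau-2\sigma_j)\,u_jv_j^T+W_0 . \tag{4}$$
Here $X=\sum\sigma_ju_jv_j^T$, $\|W_0\|\le\tau$, and $W_0$ is orthogonal to $X$ on both sides.

For finite $\gamma$, a point $X$ is *stationary* if $G=2\gamma\mathcal A^*(M-\mathcal AX)$ has the form (4). For $\gamma=\infty$ it is stationary if it is feasible and some $G\in\mathcal N^\perp$ has this form. Local minimizers are stationary. In both cases $G\in\mathcal N^\perp$, that is, $G_z=-\Omega^*(G_y)$. Therefore
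$$\|G\|\le\tau,\qquad\|G_z\|\le\rho\tau. \tag{5}$$

The *relief* of $X$ is the largest relative depth among linear combinations of its shapes,
$$\operatorname{rel}(X)=\max_{a^TX\ne0}\frac{\|a^TZ\|}{\|a^TX\|},\qquad \operatorname{rel}(0)=0.$$

**Theorem 1.** *Let $\lambda>0$. For any data $M$ and any $\gamma\in(0,\infty]$, every stationary point of (2) satisfies $\operatorname{rel}(X)\le\rho/\ell$.*

*Proof.* Let $X=\tilde U\Sigma\tilde V^T$ be a compact SVD and let $\tilde V_z$ be the last $m$ rows of $\tilde V$, so that $\operatorname{rel}(X)=\|\tilde V_z\|$. By (4), $\tilde U^TG_z=\operatorname{diag}(g)\tilde V_z^T$ with all $g_j\ge\lambda$. Now apply (5). ∎

Thus (1) never returns a scene of relief larger than $\rho$. This bias is present with exact data. Other unitarily invariant norms do not escape it: their subgradients share an ordered SVD with $X$ [8], so the same argument bounds the depth part of a leading right singular vector by $\rho$.

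The other extreme, $\lambda=0$, fails by a construction from [12]. Suppose that $F\ge3$ and no three viewing directions are coplanar. The rows $n_i\otimes e_{\lceil i/3\rceil}$, $i\le\min(F,3m)$, padded with zero rows, form a matrix $H\in\mathcal N$ of full rank. Adding a large multiple of $H$ to a solution of $\mathcal AX=M$ puts all singular values above $\sqrt\mu$. This gives local minimizers arbitrarily far from $X_0$.

## 3. Exact Recovery

Let $X_0=[Y_0,Z_0]=U\Sigma_0V^T$ be a compact SVD, and assume that $Y_0$ also has rank $k$. Let $V_z$ be the last $m$ rows of $V$, let $P=I-UU^T$, and let $Q$ project onto the orthogonal complement of the row space of $Y_0$.

Without camera motion the rank $k$ scenes
$$X_A=[Y_0,\;Z_0+UA],\qquad A\in\mathbb R^{k\times m},$$
all have the same images. With motion, $X_A$ needs the lateral correction $\Omega(UA)$ to fit the data. The part of this correction that raises the rank to first order is the *parallax*
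$$L(A)=P\,\Omega(UA)\,Q .$$
We define
$$\alpha=\min_{A\neq0}\frac{\|L(A)\|_*}{\|A\|_*},\qquad \ell^*=\inf_{\operatorname{tr}(AV_z)\ne0}\frac{\|L(A)\|_*}{|\operatorname{tr}(AV_z)|}.$$
Note that $\alpha\le\rho$, and that $\ell^*\ge\alpha/\operatorname{rel}(X_0)$ when $\alpha>0$. The constant $\alpha$ plays the role of the reconstructability measures in [14, 17], although here $U$ is unknown to the method. We denote the back-projected noise by $\Xi=\mathcal A^*(M-\mathcal AX_0)$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, such that the following holds. Assume that*
$$\ell\ge(1+\eta)\rho,\qquad 0<2\sqrt\mu\le\sigma_k(Y_0), \tag{6}$$
*and*
$$\delta:=\ell+\frac{\rho\|X_0\|}{\sqrt\mu}\le c\,\frac\alpha\rho . \tag{7}$$

*(a) If $\Xi=0$, $\gamma=\infty$ and $\ell\le(1-\eta)\ell^*$, then $X_0$ is the only stationary point of (2).*

*(b) If $\Xi=0$, $\gamma=\infty$ and $\ell\ge(1+\eta)\ell^*$, then $X_0$ is not stationary.*

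*(c) If $\ell\le(1-\eta)\ell^*$, $\gamma<\infty$ and $\|\Xi\|/c\le\tau/\gamma\le\rho\|X_0\|$, then every stationary point satisfies*
$$\|X-X_0\|_*\le C\,\frac{k\tau}{\alpha\gamma}.$$

When all $\omega_i$ are multiplied by a common factor, $\rho$, $\alpha$ and $\ell^*$ are multiplied by the same factor. Hence, with $\ell$ proportional to $\rho$, condition (7) holds for all sufficiently small motions provided that $\alpha>0$. The window is then $\rho<\ell<\ell^*$. With the largest admissible $\gamma$, the error in (c) is of order $k\|\Xi\|/\alpha$.

The window may be empty for deep scenes. It can be opened by changing the unit of depth.

**Corollary 1.** *Let $\Xi=0$, write $Z_0=Y_0K_0$ with $\|K_0\|\le s$, $s>0$, and put $\kappa=\|Y_0\|/\sigma_k(Y_0)$. There is an absolute constant $c_0>0$ such that if*
$$\kappa\rho s\le c_0(\alpha/\rho)^2,$$
*then $X_0$ is the only stationary point of $r_{\mu,\lambda}([Y,wZ])$ subject to $\mathcal AX=M$, where*
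$$w=\frac{\alpha}{4\rho s},\qquad \ell=\frac{2\rho}{w},\qquad 2\sqrt\mu=\sigma_k(Y_0).$$

*Proof.* In the coordinates $[Y,wZ]$ the numbers $\omega_i,\rho,\alpha$ are divided by $w$, while $U$ and $Q$ are unchanged. The scene has relief at most $ws\le1/4$ and norm at most $2\|Y_0\|$. Its critical ratio is therefore at least $\alpha/(w^2s)=2\ell$, and $\delta\le6\kappa\rho/w=24\kappa\rho^2s/\alpha$. Apply Theorem 2(a) with $\eta=1/2$. ∎

## 4. Uniqueness of Stationary Points

The proof uses (5) twice. First, through Theorem 1, it forces every stationary point to lie near some $X_A$. Second, it shows that the curvature of the set of rank $k$ matrices has a negligible effect there. What remains is a convex problem in $A$.

Throughout this section we assume (6) and $\delta\le c$, which is weaker than (7). We also assume that either $\Xi=0$ and $\gamma=\infty$, or $\gamma$ is as in Theorem 2(c). The letter $C$ denotes constants depending only on $\eta$, and $c$ is chosen small enough in terms of these. Note that $\rho\le\ell\le\delta$.

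### 4.1. Localization

Let $X=[Y,Z]$ be stationary. Let $\hat X=[\hat Y,\hat Z]$ be its best rank $k$ approximation, and put
$$T=X-\hat X,\qquad A=U^T(Z-Z_0),\qquad \nu=k\tau/\gamma,\qquad e=\rho\|A\|_*+\|T\|_*+\nu .$$
The map $\mathcal B[Y,Z]=Y-\Omega(Z)$ has kernel $\mathcal N$. We set $\Delta=\mathcal B(X-X_0)$, which vanishes when $\gamma=\infty$.

**Lemma 1.** *We have*
$$\|\Delta\|\le\tau/\gamma,\qquad\|\Delta\|_*\le6\nu+2\|T\|_*,\qquad\langle G,X-X_0\rangle\le2c\tau\|\Delta\|_*, \tag{8}$$
$$\|T\|\le\|X-X_A\|\le C\rho\|X_0\|\le C\delta\sqrt\mu, \tag{9}$$
$$\|T\|_*\le\|X-X_A\|_*\le C(\rho\|A\|_*+\|\Delta\|_*)\le Ce. \tag{10}$$

*Proof.* For $\gamma=\infty$, (8) is trivial, so let $\gamma$ be finite. The rows of each $R_i$ are orthonormal, so $\mathcal A^*\mathcal A$ is the projection onto $\mathcal N^\perp$. We have
$$G=2\gamma\big(\Xi-\mathcal A^*\mathcal A(X-X_0)\big).$$
Thus $\Delta=\mathcal B(\Xi-G/2\gamma)$, and $\|\Delta\|\le(1+\rho)(c+\frac12)\tau/\gamma\le\tau/\gamma$.

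Next, $\Delta=\mathcal B(\hat X-X_0)+\mathcal BT$, where the first term has rank at most $6k$. The singular values of $\Delta$ after the first $6k$ therefore sum to at most $\|\mathcal BT\|_*\le2\|T\|_*$. Since $\Xi\in\mathcal N^\perp$, we also have
$$\langle G,X-X_0\rangle\le2\gamma\langle\Xi,X-X_0\rangle=2\gamma\langle\Xi_y,\Delta\rangle .$$
This proves (8).

By Theorem 1, $\operatorname{rel}(X)\le1/(1+\eta)$. Hence $\|a^TZ\|\le\eta^{-1/2}\|a^TY\|$ for all $a$, which means that
$$Z=YK\quad\text{for some $K$ with }\|K\|\le\eta^{-1/2}.$$
Put $\Theta=Y-Y_0=\Omega(Z-Z_0)+\Delta$. Because $PX_0=0$, we get $Z-Z_0=UA+PZ$ and $PZ=P\Theta K$. Therefore
$$X-X_A=[\Theta,\;P\Theta K].$$
By (3) and $\|\Delta\|\le\rho\|X_0\|$,
$$\|\Theta\|\le\rho\|K\|(\|X_0\|+\|\Theta\|)+2\rho\|X_0\|,$$
$$\|\Theta\|_*\le\rho\|A\|_*+\rho\|K\|\|\Theta\|_*+\|\Delta\|_* .$$
As $\rho\|K\|\le1/2$, the bounds on $X-X_A$ follow. The bounds on $T$ hold because $X_A$ has rank $k$. ∎

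In particular $\|X\|\le C\|X_0\|$, and
$$\|\hat Y-Y_0\|\le C\delta\sqrt\mu,\qquad\|\hat Y-Y_0\|_*\le Ce. \tag{11}$$
By (6) and (9), exactly $k$ singular values of $X$ exceed $\sqrt\mu$. The next lemma shows that the remaining ones have to pay for the parallax.

**Lemma 2.** $\|L(A)\|_*\le\|T\|_*+2\nu+C\delta e$.

*Proof.* Write $\hat Y$ as a $2\times2$ block matrix in orthonormal bases adapted to the column and row spaces of $Y_0$. By (6) and (11), the $k\times k$ block $\hat Y_{11}$ has smallest singular value at least $\sqrt\mu$. Since $\hat Y$ has rank at most $k$, we have $\hat Y_{22}=\hat Y_{21}\hat Y_{11}^{-1}\hat Y_{12}$. The off-diagonal blocks are also blocks of $\hat Y-Y_0$, so (11) gives $\|P\hat YQ\|_*\le C\delta e$.

Expanding $PYQ=P\Theta Q$ yields
$$L(A)+P\Delta Q=PT_yQ+P\hat YQ-P\,\Omega(PZ)\,Q .$$
By (3) and (10), the right side has nuclear norm at most $\|T\|_*+C\delta e$. Finally, $L(A)$ has rank at most $2k$. The triangle inequality for the sum of the $2k$ largest singular values shows that removing $P\Delta Q$ costs at most $2k\|\Delta\|\le2\nu$. ∎

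### 4.2. A Convex Approximation

Consider the convex function
$$\Psi(A)=\ell\|X_A\|_*+\|L(A)\|_* .$$

**Lemma 3.** *For every $A'\in\mathbb R^{k\times m}$,*
$$\ell\|X_A\|_*+\|T\|_*\le\Psi(A')+C\delta(e+\rho\|A'\|_*)+2c\|\Delta\|_* .$$

*Proof.* Let $\hat U,\hat V$ be the singular vectors of $\hat X$, and put $\Pi=I-\hat U\hat U^T$. By (4) and (5),
$$G=\lambda\hat U\hat V^T+W,\qquad W=\Pi G,\qquad \hat XW^T=0,\qquad\|W\|\le\tau,\qquad\|W_z\|\le\rho\tau .$$
Using $\lambda\le\delta\tau$, $2\sqrt\mu\le\tau$, (9) and (10), we obtain
$$\langle G,X\rangle\ge\lambda\|\hat X\|_*+(\tau-2\|T\|)\|T\|_*\ge\tau\big(\ell\|X_A\|_*+\|T\|_*-C\delta e\big). \tag{12}$$

We next show that $W$ is nearly orthogonal to $X_0$ on both sides. Since $\Pi Y_0=\Pi(Y_0-\hat Y)$, (6) and (11) give
$$\|\Pi U\|\le C\delta,\qquad\|\Pi U\|_*\le Ce/\sqrt\mu .$$
On the other side,
$$X_0W^T=(Y_0-\hat Y)W_y^T+(Z_0-\hat Z)W_z^T .$$
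The depth error $Z_0-\hat Z$ need not be small, but it is multiplied by $W_z$. Hence
$$\|X_0W^T\|\le C\delta\sqrt\mu\,\tau+C\|X_0\|\rho\tau\le C\delta\sqrt\mu\,\tau .$$
The same bound holds for $Y_0W_y^T=X_0W^T-Z_0W_z^T$, so $\|W_y(I-Q)\|\le C\delta\tau$. Together with $W=\Pi W$, these estimates imply
$$|\langle W,X_0\rang|\le\|\Pi U\|_*\|X_0W^T\|\le C\delta\tau e,$$
$$\|U^TW_z\|\le C\delta\rho\tau,\qquad\|W_y-PW_yQ\|\le C\delta\tau .$$

Now let $X'=X_0+[\Omega(UA'),UA']$. The last three bounds give
$$\langle W,X'\rangle\le\tau\|L(A')\|_*+C\delta\tau(e+\rho\|A'\|_*).$$
Moreover, $\langle\hat U\hat V^T,X'\rangle\le\|X_{A'}\|_*+\rho\|A'\|_*$. Therefore
$$\langle G,X'\rangle\le\tau\Psi(A')+C\delta\tau(e+\rho\|A'\|_*). \tag{13}$$
Since $X'-X_0\in\mathcal N$, we have $\langle G,X\rangle=\langle G,X'\rangle+\langle G,X-X_0\rangle$. The claim follows from (8), (12) and (13). ∎

For exact data this describes all stationary points, including those above the window.

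**Theorem 3.** *Assume (6), $\delta\le c$, $\Xi=0$ and $\gamma=\infty$. Every stationary point $X$ satisfies $\|X-X_A\|\le C\rho\|X_0\|$, and for all $A'$*
$$\Psi(A)\le\Psi(A')+C\delta\rho\,(\|A\|_*+\|A'\|_*).$$

*Proof.* Here $\Delta=0$ and $\nu=0$, so (10) gives $e\le C\rho\|A\|_*$. Combine (9) with Lemmas 2 and 3. ∎

*Proof of Theorem 2.* We treat (a) and (c) together. Convexity of the nuclear norm and the definition of $\ell^*$ give
$$\ell\big(\|X_A\|_*-\|X_0\|_*\big)\ge\ell\operatorname{tr}(AV_z)\ge-(1-\eta)\|L(A)\|_* .$$
Insert this into Lemma 3 with $A'=0$, and use Lemma 2 and (8). The result is
$$(\eta-4c)\|T\|_*\le C\nu+C\delta e. \tag{14}$$
By Lemma 2 and the definition of $\alpha$,
$$e\le\frac\rho\alpha\big(\|T\|_*+2\nu+C\delta e\big)+\|T\|_*+\nu .$$
In view of (7) this implies $e\le6(\rho/\alpha)(\|T\|_*+\nu)$, and so $\delta e\le6c(\|T\|_*+\nu)$. For small $c$, (14) now gives $\|T\|_*\le C\nu$. Hence $e\le C\rho\nu/\alpha$, and
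$$\|X-X_0\|_*\le\|A\|_*+Ce\le C\nu/\alpha .$$
This is (c). In (a) we have $\nu=0$, so every stationary point equals $X_0$. One exists, because $\Phi$ is coercive and attains its minimum.

For (b), suppose that $X_0$ is stationary. Apply Theorem 3, where now $A=0$, to $\pm\varepsilon A'$ and let $\varepsilon\to0$. The matrices $X_{\varepsilon A'}$ have constant rank, and the derivative of their nuclear norm at $\varepsilon=0$ is $\operatorname{tr}(A'V_z)$. We get
$$\ell\,|\operatorname{tr}(A'V_z)|\le\|L(A')\|_*+C\delta\rho\|A'\|_*\le(1+Cc)\|L(A')\|_* .$$
Thus $\ell\le(1+Cc)\ell^*<(1+\eta)\ell^*$. ∎

## 5. Optimization

Theorem 2 makes the starting point irrelevant. For example, consider the proximal difference-of-convex iteration [15]
$$X^{j+1}=\arg\min_X\ \tau\|X\|_*-\langle\nabla h(X^j),X\rangle+\|X-X^j\|_F^2+\gamma\|\mathcal AX-M\|_F^2 .$$
Each step is a convex problem. Convexity of $h$ gives
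$$\Phi(X^{j+1})+\|X^{j+1}-X^j\|_F^2\le\Phi(X^j).$$
Since $\lambda>0$, the iterates are bounded and the steps tend to zero. Passing to the limit in the optimality condition shows that all limit points are stationary. In the setting of Theorem 2(a), the sequence therefore converges to $X_0$ from every starting point. In the setting of (c), all its limit points obey the error bound.

## 6. Examples

### 6.1. Random Scenes

Let $0<d<1$ and $2a^2+d^2=1$, $a>0$. A *random scene of relief $d$* is
$$X_0=B_0\Lambda\,[aB_1,aB_2,dB_3].$$
Here $B_0\in\mathbb R^{F\times k}$ and $B_1,B_2,B_3\in\mathbb R^{k\times m}$ are independent standard Gaussian matrices, and $\Lambda$ is any invertible matrix. The isotropic case is $d=1/\sqrt3$.

Let $\Gamma$ be the $2\times2$ empirical covariance of the $\omega_i$, normalized by $1/F$, and put $g=\operatorname{tr}\Gamma^{1/2}$. By *circular motion* we mean $\omega_i=t(\cos\varphi_i,\sin\varphi_i)$ with $\varphi_i=2\pi i/F$ and $F\ge5$. In that case $g=\rho=\sqrt2\,t$. The following result is proven in Appendix A.

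**Theorem 4.** *Fix $d\in(0,1)$ and $\beta,\varepsilon>0$. There is $c>0$ such that, for a random scene with $k\le c\min(F,m)$, the following hold with probability at least $1-e^{-c\min(F,m)}$.*

*(a) For any given motion with $g\ge\beta t$, we have $\alpha\ge g/3$ and $|\ell^*-g/d|\le\varepsilon g/d$.*

*(b) For circular motion and exact data, $X_0$ is the unique solution of (1) if $\sqrt2\,t>d$, and is not a solution if $\sqrt2\,t<d$. Here $t$ need not be small, and $c$ also depends on $t$.*

For circular motion, part (a) gives the window $\rho<\ell<\rho/d$. This is the table in the introduction. With $2\sqrt\mu=\sigma_k(Y_0)$, condition (7) only requires $t\|X_0\|/\sigma_k(Y_0)$ to be below a constant independent of $F$, $m$ and $k$.

Part (b) shows that the constant in Theorem 1 is sharp. For isotropic scenes, the nuclear norm needs a cone of half-angle $\arctan(1/\sqrt6)\approx22.2^\circ$.

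### 6.2. Generic Scenes

For a fixed scene with $\alpha>0$, Corollary 1 applies once the motion is scaled down sufficiently. This includes ranks far beyond the limit $m/3$ of factorization methods.

**Proposition 1.** *Suppose that $k\le3m/2$ and that there are $k$ disjoint triples of frames, each with non-coplanar viewing directions. Then $\alpha>0$ for almost every scene of rank $k$.*

*Proof.* We can write
$$L(A)=J(I_2\otimes A)Q,\qquad J=P[D_1U,D_2U]. \tag{15}$$
The matrix $[U,D_1U,D_2U]$ has rank $3k$ when $U$ consists of the normalized indicators of the triples. It therefore has rank $3k$ for almost every $U$, and then $J$ is injective.

Let the columns of $\binom{N_1}{N_2}$, with $N_j\in\mathbb R^{m\times(2m-k)}$, span the range of $Q$. Then $L(A)=0$ implies $A[N_1,N_2]=0$. Since $2(2m-k)\ge m$, the matrix $[N_1,N_2]$ generically has rank $m$, so $A=0$. ∎

A change of coordinates can also help (1), as Theorem 4(b) shows. It cannot replace non-convexity in general. The next result is proven in Appendix B.

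**Proposition 2.** *There are a scene of rank three and motions $\omega_i=\theta\omega_i^0$, $0<\theta\le1$, with the following properties. Corollary 1 applies for all small $\theta$. For no $\theta$ and no linear change of world coordinates does $X_0$ solve (1).*

### 6.3. Small Parameters

Our last result, proven in Appendix C, concerns the lower bounds on $\ell$ and $\mu$. The bound $\ell>\rho$ has the best possible constant. Furthermore, $\sqrt\mu$ has to be at least of order $\rho\|X_0\|$, however small the noise is.

**Proposition 3.** *Let $\Xi=0$ and $\gamma=\infty$.*

*(a) For every $q\in(0,1)$ there are a scene with $\ell^*=\infty$, a value $2\sqrt\mu\le\sigma_k(Y_0)$, and motions with $\rho\to0$ and fixed $\alpha/\rho>0$, such that (2) with $\ell=q\rho$ has a local minimizer other than $X_0$.*

*(b) For the rigid scene $S_i=I_3/\sqrt3$ and sufficiently small circular motion, (2) has a local minimizer other than $X_0$ whenever $\sqrt\mu<\rho\|X_0\|/4$, regardless of $\lambda$.*

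## A. Proof of Theorem 4

Fix a small $\zeta>0$, and let $D$ be a fixed diagonal matrix with $\|D\|\le1$. Bernstein's inequality and a net of the unit sphere [18, Sections 2.8 and 4.4] give
$$\big\|B_0^TDB_0-(\operatorname{tr}D)I\big\|\le\zeta F$$
with probability at least $1-2\cdot9^ke^{-c_1\zeta^2F}$, where $c_1>0$ is absolute. The same estimate applies to the $m\times3k$ matrix $[B_1^T,B_2^T,B_3^T]$, with $D=I$.

Let $V_1,V_2,V_3=V_z$ be the three $m\times k$ blocks of $V$. Orthonormalizing, we find that with the stated probability
$$U^T\operatorname{diag}(f)\,U=\bar f\,I+O(\zeta),\qquad V_i^TV_j=\delta_{ij}a_i^2I+O(\zeta). \tag{16}$$
Here $(a_1,a_2,a_3)=(a,a,d)$, the function $f$ ranges over the monomials of degree at most four in $\omega_i/t$, and $\bar f$ is its mean over the frames. Errors are in operator norm. Implied constants may depend on $d$ and $\beta$, and in part (b) on $t$.

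**(a)** By (16), the matrix $J$ in (15) satisfies $J^TJ=\Gamma\otimes I+O(\zeta t^2)$. Hence $(J^TJ)^{1/2}=\Gamma^{1/2}\otimes I+O(\sqrt\zeta\,g)$, and
$$\|L(A)\|_*=\|(\Gamma^{1/2}\otimes A)Q\|_*+O(\sqrt\zeta\,g)\|A\|_* . \tag{17}$$

Let $w$ be a unit eigenvector of $\Gamma^{1/2}$ with eigenvalue at least $g/2$. The range of $I-Q$ is spanned by the columns of $\binom{V_1}{V_2}$, so (16) gives
$$(w^T\otimes I)\,Q\,(w\otimes I)\succeq\big(\tfrac12-O(\zeta)\big)I .$$
Multiplying $(\Gamma^{1/2}\otimes A)Q$ on the left by $w^T\otimes I$ shows that $\alpha\ge g/(2\sqrt2)-O(\sqrt\zeta\,g)\ge g/3$.

The matrix $N=I_2\otimes V_3/d$ satisfies $\|N\|\le1+O(\zeta)$ and $QN=N+O(\zeta)$. Multiplying on the right by $N$ in (17) gives
$$\|L(A)\|_*\ge\frac gd\,|\operatorname{tr}(AV_3)|-O(\sqrt\zeta\,g)\|A\|_* .$$
Since $g\|A\|_*\le3\|L(A)\|_*$, it follows that $\ell^*\ge(1-O(\sqrt\zeta))g/d$. For $A=V_3^T$ we have $\|L(A)\|_*\le(1+O(\sqrt\zeta))gdk$ and $\operatorname{tr}(AV_3)=(1+O(\zeta))d^2k$. This gives the matching upper bound.

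**(b)** By (16), $\operatorname{rel}(X_0)=d+O(\zeta)$, so failure for $\sqrt2\,t<d$ follows from Theorem 1. Suppose that $\sqrt2\,t>d$. We use an approximate dual certificate, as in [5].

Let $\mathsf c_j$ and $\mathsf s_j$ be diagonal with entries $\cos j\varphi_i$ and $\sin j\varphi_i$, and put
$$\begin{aligned}W={}&\mathsf c_2U[V_1^T,-V_2^T,0]+\mathsf s_2U[V_2^T,V_1^T,0]\\&+t^{-1}\mathsf c_1U[V_3^T,0,0]+t^{-1}\mathsf s_1U[0,V_3^T,0].\end{aligned} \tag{18}$$
The addition formulas show that the three blocks of $G=UV^T-W$ satisfy $G_3+t\,\mathsf c_1G_1+t\,\mathsf s_1G_2=0$. Thus $G\in\mathcal N^\perp$.

By (16), the matrices $U$, $\sqrt2\,\mathsf c_jU$ and $\sqrt2\,\mathsf s_jU$, $j=1,2$, are jointly orthonormal up to $O(\zeta)$. Up to the same error, the four right factors in (18) are orthogonal to each other and to $V^T$. Their Gram matrices are $2a^2I$, $2a^2I$, $d^2I$ and $d^2I$. Writing $H_\perp=PH(I-VV^T)$, we conclude that
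$$\|W\|\le\max\big(a,\,d/(\sqrt2\,t)\big)+O(\zeta),\qquad\|W-W_\perp\|=O(\zeta).$$
For $H\in\mathcal N$ we have $\langle UV^T,H\rangle=\langle W,H\rangle$. The subgradient inequality therefore gives
$$\|X_0+H\|_*-\|X_0\|_*\ge(1-\|W\|)\|H_\perp\|_*-O(\zeta)\|H\|_* .$$
It remains to show that $\|H\|_*=O(\|H_\perp\|_*)$ on $\mathcal N$.

Call a matrix *controlled* if its nuclear norm is $O(\|H_\perp\|_*)$. Write
$$H=H_\perp+U[A_1,A_2,A_3]+BV^T,\qquad U^TB=0 .$$
Since $H_j=D_jH_3$ for $j=1,2$, the matrices
$$UA_j-D_jUA_3+BV_j^T-D_jBV_3^T,\qquad j=1,2, \tag{19}$$
are controlled. By (16), both $[V_1,V_2,V_3]$ and $[U,D_1U,D_2U]$ have bounded left inverses. Choose bounded $V_j'$ with $V_j^TV_j'=I$ and $V_3^TV_j'=0$. Multiplying (19) by $V_j'$ shows that
$$B+UA_jV_j'-D_jUA_3V_j'$$
is controlled for $j=1,2$. Subtracting the two cases and applying the left inverse of $[U,D_1U,D_2U]$ shows that $A_3V_1'$ is controlled. Applying $P$ to the case $j=1$ then shows that $B$ is controlled. Finally, (19) and the same left inverse show that $A_1,A_2,A_3$ are controlled. ∎

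## B. Proof of Proposition 2

Let $w_1,w_2,w_3$ be equally spaced unit vectors in the plane. We use nine frames $(j,i)$, $1\le i,j\le3$, with $\omega_{ji}=\theta(w_j+w_i/5)$. There are nine points, and the shape in frame $(j,i)$ is $e_j^T\otimes I_3$.

The columns of $U$ are the normalized indicators of three non-coplanar triples, so $J$ in (15) is injective. The row space of $Y_0$ contains no nonzero vector of the form $(b,0)$. Hence $\alpha>0$, and Corollary 1 applies for small $\theta$.

Now multiply all shapes by an invertible $B\in\mathbb R^{3\times3}$. The vectors $\bar n_j=(\theta w_j,1)$ satisfy $\sum_j\bar n_j\bar n_j^T\succeq\frac32\theta^2I$. So there are an index $j$ and a unit vector $z$ with
$$z^TB^TB\bar n_j\ge\theta\|B\|^2/\sqrt2 .$$
In the three frames $(j,i)$, subtract $\varepsilon Bn_{ji}z^T$ from the $j$th block of points. This preserves the images.

With $\bar n_j$ in place of $n_{ji}$, the nuclear norm would change by
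$$\sqrt3\big(\|B-\varepsilon B\bar n_jz^T\|_F-\|B\|_F\big)\le-\varepsilon\theta\|B\|/\sqrt2+o(\varepsilon).$$
The differences $n_{ji}-\bar n_j$ add at most $3\varepsilon\theta\|B\|/5$. Since $3/5<1/\sqrt2$, the nuclear norm decreases for small $\varepsilon$. ∎

## C. Proof of Proposition 3

**(a)** Take one static point $(1,y,0)$ with $y>0$, two frames with $\omega=(\pm t,0)$, and $\sqrt\mu=1/2$. Then $\rho=t$, $\alpha/\rho=y/\sqrt{1+y^2}$ and $\ell^*=\infty$. After an orthogonal transformation of the rows, the feasible matrices are
$$X(\zeta,\xi)=\sqrt2\begin{pmatrix}1-\zeta&y&-\xi/t\\ \xi&0&\zeta/t\end{pmatrix},\qquad X_0=X(0,0).$$
Put $R=\sqrt{\zeta^2+\xi^2}$. As $(t,y)\to0$ we have, uniformly near $(\zeta,\xi)=(1,0)$,
$$t\sigma_1\to\sqrt2\,R,\qquad\sigma_2\to\sigma:=\sqrt2\,|\zeta(1-\zeta)+\xi^2|/R .$$
Since $\lambda/t\to q$, the objective converges uniformly there to $\Phi_0=\mu+\sqrt2\,qR+\sigma-\sigma^2$. With $\zeta=1+u$,
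$$\frac{\Phi_0(1+u,\xi)-\Phi_0(1,0)}{\sqrt2}=q\Big(u+\frac{\xi^2}2\Big)+|\xi^2-u|+o(|u|+\xi^2).$$
The main term is at least $\frac32q\xi^2+(1-q)|\xi^2-u|$, so $(1,0)$ is a strict local minimizer of $\Phi_0$. By uniform convergence, $\Phi$ has a local minimizer nearby for a fixed small $y$ and all small $t$.

**(b)** Consider the feasible scene $X$ with shapes $I_3/\sqrt3-b\,n_ie_3^T$. Choose $b\in(1/2,1/\sqrt3)$ so that the mean shape has relief exactly $\rho=\sqrt2\,t$. This is possible for small $t$.

The matrix $X$ has rank three. Its leading singular pair is $(U,V)$, where $U=\mathbf 1/\sqrt F$ and $V$ is the normalized mean shape. The other two nonzero singular values equal $bt\sqrt{F/2}>\rho\|X_0\|/4$.

This pair satisfies (16) exactly, with $d=\rho$. The last two terms of (18), with their signs reversed, are the products $u_jv_j^T$ for the two smaller singular values. The sum of the first two terms has norm less than one and is orthogonal to $X$ on both sides. Hence $UV^T-W\in\partial\|X\|_*\cap\mathcal N^\perp$, and $X$ solves (1).

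All nonzero singular values of $X$ exceed $\sqrt\mu$, so $X$ is also a local minimizer of $r_{\mu,0}$. It is therefore a local minimizer of (2) for every $\lambda\ge0$. ∎
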